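\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\begin{document}

\title[]{On the diffusion geometry of graph Laplacians:\\ a proof by the maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $u$ be an eigenfunction, with eigenvalue $\lambda$, of the random walk Laplacian of a directed, weighted graph, and let $d_B(i)$ be the median time the walk needs to get from $i$ to $B=\{|u|\le\varepsilon\}$. Cheng, Rachh \& Steinerberger bounded $d_B(i)$ from below in terms of $\lambda$ and $|u(i)|$. We derive their theorem from the triangle inequality and a single induction, with no expectations, stopping times or cancellation. The argument gives
$$ |1-\lambda|^{d_B(i)}\,|u(i)| \le \frac{\|u\|_{L^\infty}+\varepsilon}{2},$$
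which improves the original constant and is attained for every $0\le\varepsilon<\|u\|_{L^\infty}$.
\end{abstract}
\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Brownian motion started at the maximum of a Laplacian eigenfunction typically needs time $\gtrsim\lambda^{-1}$ to find the nodal set. On a graph an eigenfunction may have no zeros at all, and the natural substitute for the nodal set is $B=\{i: |u(i)|\le\varepsilon\}$. In spectral clustering, these are the vertices whose label is in doubt. The main theorem of Cheng, Rachh \& Steinerberger \cite[Theorem 1]{crs} says that vertices where $|u|$ is large are far from this set: the median time $d_B(i)$ needed to reach it satisfies
\begin{equation}\label{eq:crs}
d_B(i)\log\left(\frac{1}{|1-\lambda|}\right)\ \ge\ \log\left(\frac{|u(i)|}{\|u\|_{L^\infty}}\right)-\log\left(\frac12+\varepsilon\right).
\end{equation}
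Here $\varepsilon$ refers to the normalization $\|u\|_{L^\infty}=1$, which is made in the first line of their proof. That proof follows the walk into $B$, restarts it there, and follows it out again. The purpose of this note is to show that it is enough to look at one step of the walk, taken outside of $B$.

\subsection{Setup.}
Let $G=(V,E)$ be a finite directed graph with weights $p_{ij}\ge0$ such that $\sum_j p_{ij}=1$ for each $i$, and let
$$(\mathcal Lu)(i)=-\sum_{j\in V}p_{ij}\,(u(j)-u(i)).$$
No symmetry of the weights is assumed. The equation $\mathcal Lu=\lambda u$ is the same as
$$\sum_{j\in V}p_{ij}u(j)=(1-\lambda)u(i)\qquad\text{for all } i\in V.$$
Both $u$ and $\lambda$ may be complex. Throughout, $u\not\equiv0$ and $M=\|u\|_{L^\infty}$.

\subsection{Diffusion distance.}
Fix a nonempty set $B\subset V$. Let $h_n(i)$ be the probability that the walk with transition probabilities $p_{ij}$, started at $i$, is in $B$ at one or more of the times $0,1,\dots,n$. Then $h_n=1$ on $B$, and summing over the first step shows that
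\begin{equation}\label{eq:h}
h_0(i)=0,\qquad h_{n+1}(i)=\sum_{j\in V}p_{ij}h_n(j)\qquad\text{for } i\notin B.
\end{equation}
The \emph{diffusion distance} is
$$d_B(i)=\inf\left\{n\ge0: h_n(i)\ge 1/2\right\}.$$
It is finite everywhere if the walk is irreducible, as is assumed in \cite{crs}. Our way of counting steps agrees with Figure 1 of \cite{crs}. The displayed definition there, read literally, gives $d_B+1$, so every lower bound below holds for that convention too.

\subsection{Main result.}
We prove \eqref{eq:crs} in a stronger, scale-invariant form.

\begin{theorem}
Let $\mathcal Lu=\lambda u$, and let $\varepsilon\ge0$ be such that $B=\{i\in V:|u(i)|\le\varepsilon\}$ is nonempty. At every vertex with $d_B(i)<\infty$, hence at every vertex if the walk is irreducible,
\begin{equation}\label{eq:main}
|1-\lambda|^{d_B(i)}\,|u(i)|\le\frac{M+\varepsilon}{2}.
\end{equation}
Equivalently,
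$$ d_B(i)\log\left(\frac{1}{|1-\lambda|}\right)\ \ge\ \log\left(\frac{|u(i)|}{M}\right)-\log\left(\frac12+\frac{\varepsilon}{2M}\right).$$
\end{theorem}

\textit{Remarks.}
\begin{enumerate}
\item For $M=1$ this is \eqref{eq:crs} with $1/2+\varepsilon$ lowered to $1/2+\varepsilon/2$. The new constant is optimal for each $0\le\varepsilon<1$ (see \S3.2).
\item The statement of \cite[Theorem 1]{crs} does not mention the normalization used in its proof. Theorem 1 gives \eqref{eq:crs} as written whenever $M\ge1/2$. This is its full range of validity: for each $M<1/2$ there is a counterexample (see \S3.2).
\item In degenerate cases we use $0^0=1$, $\log0=-\infty$, $\log(1/0)=\infty$ and $0\cdot\infty=0$.
\end{enumerate}

\subsection{Absorbing states.}
Since Theorem 1 allows $\varepsilon=0$ and does not require irreducibility, it contains the companion result \cite[Theorem 2]{crs}.

\begin{theorem}
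Let $\partial V\subset V$ be a set which the walk reaches almost surely from every vertex. If $\mathcal Lu=\lambda u$ and $u$ vanishes on $\partial V$, then for all $i\in V$
$$ d_{\partial V}(i)\log\left(\frac{1}{|1-\lambda|}\right)\ge\log\left(\frac{2|u(i)|}{M}\right).$$
\end{theorem}

\subsection{Related results.}
The closest work is \cite{crs}, which has the only earlier proof of \eqref{eq:crs} that we know of. In the continuum, eigenfunctions had been compared with the probability of hitting the nodal set or the boundary by Steinerberger \cite{nodal}, Georgiev \& Mukherjee \cite{gm} and Rachh \& Steinerberger \cite{rs}; for other level sets see the appendix of \cite{gm2}. Lu \& Steinerberger \cite{lu} proved the analogue of Theorem 2 for drift-diffusions and arbitrary quantiles. The restart argument reappears in Steinerberger's bound on the hot spots constant \cite{hot}. For that problem, de Dios Pont, Hsu \& Taylor \cite{dht} replaced the stopping time estimates by elliptic comparison and rearrangement.

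Our tool, the maximum principle for the discrete heat equation, is classical, as is its probabilistic counterpart, optional stopping. The idea of bounding eigenfunctions by positivity alone is familiar from landscape functions, see Steinerberger \cite[\S3]{land} and Mugnolo \cite{mug}. In particular, the case $\varepsilon=0$ of inequality \eqref{eq:F} below is a discrete-time version of the parabolic landscape bound in \cite[Proposition 3.4]{mug}. What we add is the use of \eqref{eq:F} to handle nonzero values on $B$, the resulting sharp constant, and the extremal graphs. None of the cited results is used in the proofs.

\section{Proofs}

\subsection{Proof of Theorem 1.}
\begin{proof}
We may assume $\varepsilon\le M$, since lowering a larger $\varepsilon$ to $M$ does not change $B$. Put $r=|1-\lambda|$. The eigenvalue equation and the triangle inequality give
\begin{equation}\label{eq:sub}
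r|u(i)|\le\sum_{j\in V}p_{ij}|u(j)|.
\end{equation}
At a vertex where $|u|=M$, this shows $r\le1$. We claim that for all $n\ge0$ and $i\in V$
\begin{equation}\label{eq:F}
F_n(i):=r^n|u(i)|+(M-\varepsilon)h_n(i)\ \le\ M.
\end{equation}
If $i\in B$, then $F_n(i)\le\varepsilon+(M-\varepsilon)=M$ for every $n$. If $i\notin B$, then \eqref{eq:h} and \eqref{eq:sub} give
$$F_0(i)=|u(i)|\le M\qquad\text{and}\qquad F_{n+1}(i)\le\sum_{j\in V}p_{ij}F_n(j),$$
so \eqref{eq:F} follows by induction on $n$. For $n=d_B(i)$ we have $h_n(i)\ge1/2$, and therefore
\[ r^n|u(i)|\le M-\frac{M-\varepsilon}{2}=\frac{M+\varepsilon}{2}. \qedhere\]
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof}
The set $B=\{u=0\}$ contains $\partial V$, so $d_B\le d_{\partial V}<\infty$. Apply Theorem 1 with $\varepsilon=0$ and recall that $|1-\lambda|\le1$.
\end{proof}

\section{Variations, remarks and comments}

\subsection{Comparison with the original argument.}
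The proof in \cite[\S\S2.1--2.2]{crs} is already short. Apart from the bound $|1-\lambda|\le1$, which both proofs need, it has three stages:
\begin{enumerate}
\item[(a)] an induction showing that $\mathbb E\,u(x_n)=(1-\lambda)^nu(x_0)$ along the walk $(x_n)$;
\item[(b)] a decomposition of this expectation according to whether the path has met $B$;
\item[(c)] a restart of the walk at the random time at which it enters $B$, by the strong Markov property, and a second use of (a) for the random number of steps that remain.
\end{enumerate}
Stage (c) carries the weight. A path that has visited $B$ may well return to a vertex where $|u|=M$, and such paths contribute little only because their signs cancel.

In \S2.1 one induction, no longer than (a), replaces all three stages. The only fact about the walk that enters is the recursion \eqref{eq:h}, by which $d_B$ is computed in the first place. Signs are discarded at the outset, and once $r\le1$ is known, the equation is never used on $B$. The argument therefore still works when there is no equation on $B$, in which case (a) and (c) fail in general (see \S3.3).

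\subsection{Sharpness of the inequality.}
It is shown in \cite{crs} that \eqref{eq:crs} is asymptotically sharp for $\varepsilon=0$. Theorem 1 is exact for every threshold below $M$ and every positive value of the distance.

\begin{proposition}
For every $0\le\delta<1$ and every integer $d\ge1$, there are an irreducible walk, a real eigenfunction with $M=1$ and a vertex $i$ such that, for $\varepsilon=\delta$, we have $d_B(i)=d$ and equality in \eqref{eq:main}.
\end{proposition}

\begin{proof}
Define $0<r<1$ by $r^d=(1+\delta)/2$. On $V=\{0,1,\dots,d-1,b,c\}$, let the nonzero weights be $p_{k,k+1}=1$ for $0\le k<d-1$ and
$$p_{d-1,0}=p_{d-1,b}=\frac12,\qquad p_{b0}=\frac{1+r\delta}{2},\quad p_{bc}=\frac{1-r\delta}{2},\qquad p_{c0}=\frac{1-r}{2},\quad p_{cc}=\frac{1+r}{2}.$$
The cycle $0\to\dots\to d-1\to b\to c\to0$ shows that the walk is irreducible. Set
$$u(k)=r^k,\qquad u(b)=\delta,\qquad u(c)=-1.$$
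The sum $\sum_jp_{ij}u(j)$ equals $r^{k+1}$ at $i=k<d-1$, equals $(1+\delta)/2=r^d$ at $i=d-1$, equals $r\delta$ at $b$, and equals $-r$ at $c$. Hence $\mathcal Lu=(1-r)u$. Since $r^k>r^d>\delta$ for $k<d$, we have $B=\{b\}$. A walk started at $0$ cannot reach $b$ before time $d$, and is there at time $d$ with probability $1/2$. Thus $d_B(0)=d$ and $r^du(0)=(1+\delta)/2$.
\end{proof}

The same graphs justify Remark 2. Take $0<\delta<1$, multiply $u$ by any $0<M<1/2$, and put $\varepsilon=M\delta$, so that $B$ is unchanged. At the vertex $0$, inequality \eqref{eq:crs} would say $r^d\le1/2+M\delta$, whereas $r^d=1/2+\delta/2$. Counting one more step in $d_B$ does not help, because $r^{d+1}\to1/2+\delta/2$ as $d\to\infty$.

\subsection{Schr\"odinger-type equations.}
The induction uses only that $0\le r\le1$, that $|u|\le\varepsilon\le M$ on $B$, and that \eqref{eq:sub} holds outside of $B$. This extends the Corollary in \cite[\S4.3]{crs} to solutions that change sign and have nonzero boundary values.

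\begin{corollary}
Let $B\subset V$ be any nonempty set with $|u|\le\varepsilon\le M$ on $B$. Suppose that $\mathcal Lu=Wu$ on $V\setminus B$ for a function $W$ with $\|W\|_{L^\infty}<1$. Then, whenever $d_B(i)<\infty$,
$$\left(1-\|W\|_{L^\infty}\right)^{d_B(i)}|u(i)|\le\frac{M+\varepsilon}{2}.$$
\end{corollary}

\begin{proof}
Let $r=1-\|W\|_{L^\infty}$. For $i\notin B$,
$$r|u(i)|\le|(1-W(i))u(i)|=\Big|\sum_{j\in V}p_{ij}u(j)\Big|\le\sum_{j\in V}p_{ij}|u(j)|.$$
So \eqref{eq:F} holds by the same induction, and we set $n=d_B(i)$.
\end{proof}

Other quantiles of the hitting time can be read off from \eqref{eq:F} as well: if $h_n(i)\ge p$, then $r^n|u(i)|\le(1-p)M+p\varepsilon$.

\end{document}
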